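\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{titlesec}
\titleformat{\section}[runin]{\normalfont\bfseries}{\thesection.}{0.5em}{}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection.}{0.5em}{}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\He}{He}

\title{\textbf{Limits of Kronecker Rank Reduction via Inner Activations in Square Dual Layer Architectures}}
\author{Claude}
\date{Autonomous unpublished manuscript}

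\begin{document}
\maketitle

\noindent\rule{\textwidth}{0.8pt}

\begin{abstract}
A Kronecker dual layer replaces a dense weight matrix by a sum of $k$ Kronecker products and places an activation function between the two factors of each product. This inner activation is meant to make up for a small rank $k$, but the existing error analysis takes it to be linear. We determine how much it can help for layers that act on $n\times n$ matrices. First, for $k=o(n^2)$ and any prescribed Kronecker spectrum with random singular vectors, no inner activation improves on the truncated Kronecker product decomposition beyond factors $1+o(1)$ in rank and expected error. The error here is the mean square error before the outer activation, on rotation invariant inputs. Second, with unrestricted weights and a monotone outer activation such as ReLU or tanh, the least rank at which every dense layer can be approximated arbitrarily well is $n^2$, $n^2/2+O(n)$, or $n^2/3+O(n)$. The three cases correspond to a continuous, piecewise smooth inner activation that is affine, piecewise affine, or neither. The thresholds $n^2/2+O(n)$ for ReLU and $n^2/3+O(n)$ for tanh also hold when networks of any common depth are compared.
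\end{abstract}

\section{Introduction}
Fully connected layers are expensive to store and to apply, and a common remedy is to impose structure on their weight matrices. One such structure is a short sum of Kronecker products. Its accuracy is well understood, since the best sum with $k$ terms is given by a truncated singular value decomposition \cite{VLP}. Hogue, Kirby, and Narayan \cite{HKN} observed that for trained networks this truncation needs nearly full rank. They therefore introduced the Kronecker dual layer (KDL), which inserts a bias and an activation function between the two multiplications of each Kronecker product.

The error bound in \cite[Theorem~4.1]{HKN} is stated in terms of Kronecker truncation errors, and it takes the inner activation to be the identity. It thus leaves out the feature that distinguishes a KDL from a Kronecker sum. In this paper we ask how far the guarantee can be improved once that feature is restored. The answer depends on the rank. At ranks $o(n^2)$, where the layer compresses by an unbounded factor, a guarantee based on the Kronecker spectrum can gain essentially nothing. At ranks of order $n^2$ there is a gain, and the rank that suffices for all dense layers falls by a factor of two for ReLU and three for tanh.

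Our contributions, all for $n\times n$ states, are the following: (i) for every Kronecker spectrum, we prove a lower bound on the mean square pre-activation error for random singular vectors, which holds for all continuous inner activations at once and matches truncation asymptotically when $k=o(n^2)$ (Theorem~\ref{thm:spectrum}); (ii) for each continuous, piecewise $C^1$ inner activation, we find up to $O(n)$ the rank needed to approximate all dense layers (Theorem~\ref{thm:rank}); (iii) for ReLU and tanh, we show that these ranks are unchanged, up to $O(n)$, when a deep network is approximated by a KDL network of the same depth (Theorem~\ref{thm:deep}); and (iv) we show that for individual weight matrices the saving in rank can be a factor of $n$, and no more (Section~\ref{sec:examples}).

\subsection{Related work}
The closest earlier work, besides \cite{HKN}, falls into three groups: (i) Kronecker sums were used as layers in \cite{Zhou}, which also considers applying the outer activation to each summand; (ii) the matrices that arise when a KDL is linearized are, after rearrangement, the BLAST matrices of \cite{BLAST}, which are shown there to include low-rank, block diagonal, and block low-rank matrices; and (iii) the same parametrization describes mixtures of graphical models on a path with four nodes, whose dimension is studied combinatorially in \cite{MM} and determined for two components in \cite{ACS}. A dimension count concerns generic points. Our upper bounds must reach every real matrix, with the middle factors confined to the slopes of a given activation. A Jacobian lower bound for representing a linear layer by nonlinear diagonal-plus-low-rank layers appears in \cite{Chen}. We are not aware of an earlier determination of the rank needed by a nonlinear KDL to replace a dense layer.

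Several of our tools are borrowed. Rescaling a neuron so that it acts linearly is standard, see e.g. \cite{KL}. Decompositions of complete bipartite graphs into star forests go back to \cite{Egawa}. Bounding a rank through a surjective differential is the classical approach to typical tensor rank \cite{Lickteig}. Passing from an open set to all points by subtraction normally doubles the rank \cite{BT}; we avoid this loss by choosing a base point whose value has low rank. In the lower bound we use a real version of the symmetric subspace moment method \cite{Harrow}, a comparison of Haar and Gaussian matrices of the kind in \cite{Tropp}, and a column restriction in the spirit of projection-cost preserving sketches \cite{Cohen}.

\subsection{Notation}
Throughout, $N=n^2$, $[n]=\{1,\dots,n\}$, and $x_+=\max(x,0)$. Vectors are bold, $\bs e_j$ is a coordinate vector, and $A\odot B$ is the entrywise product. We write $Y_{:,1:j}$ for the first $j$ columns of $Y$, and $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. A Haar frame is a uniformly random matrix with orthonormal columns. Activation functions are continuous and act entrywise.

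\section{Fully Connected Networks}
We regard a state with $N$ nodes as a matrix $X\in\R^{n\times n}$, and for $W\in\R^{N\times N}$ we write $W[X]=\mathrm{mat}(W\,\mathrm{vec}(X))$. A dense layer with activation $\phi_1$ is a map
\[
X\mapsto\phi_1(W[X]+B),\qquad B\in\R^{n\times n}.
\]
A fully connected network (FNN) of depth $H$ is a composition of $H$ such layers.

\section{The Kronecker Product Decomposition}
The rearrangement $\cR(W)$ is the $N\times N$ matrix $M$ whose $n\times n$ blocks $M_{cb}$, $c,b\in[n]$, are defined by
\[
W[X]_{ab}=\sum_{c,d}(M_{cb})_{ad}X_{cd}.
\]
Up to transposition and reordering, this is the rearrangement of \cite{VLP}. It sends the Kronecker product $W[X]=RXL$ to $\mathrm{vec}(R)\mathrm{vec}(L)^T$. We call the singular values $\sigma_1\ge\dots\ge\sigma_N$ of $\cR(W)$ the \emph{Kronecker spectrum} of $W$. By the Eckart--Young theorem, the Frobenius distance from $W$ to the sums of $k$ Kronecker products is
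\[
\epsilon_k(W)=\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2}.
\]
It is convenient to allow fractional ranks. If a matrix $Y$ has squared singular values $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros, we set
\begin{equation}\label{eq:tail}
T_Y(x)=\sum_{j\ge1}(\lambda_j-\lambda_{j+1})(j-x)_+,\qquad x\ge0.
\end{equation}
This function is nonincreasing, is affine between consecutive integers, and equals $\sum_{j>x}\lambda_j$ at integers $x$. In particular $T_{\cR(W)}(k)=\epsilon_k(W)^2$.

\section{Dual Layer Networks}
A rank-$k$ KDL with outer activation $\phi_1$ and inner activation $\phi_2$ is the map $\phi_1\circ h$ with pre-activation
\begin{equation}\label{eq:kdl}
h(X)=\sum_{i=1}^kR^{(i)}\phi_2\big(XL^{(i)}+B^{(i)}\big)+B^{(0)}.
\end{equation}
All matrices are $n\times n$, and we impose no bound on their entries. There are $(3k+1)N$ parameters. The entries of $\phi_2(XL^{(i)}+B^{(i)})$ are the \emph{hidden units}. A KDL-NN of depth $H$ is a composition of $H$ such layers.

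This is the definition in \cite[Section~4]{HKN}, with the $k$ outer biases merged. The back-propagation appendix of \cite{HKN} instead applies $\phi_1$ to each summand. We treat that variant only when $\phi_1$ is the identity, in which case the two coincide.

\subsection{Lower bounds in terms of truncation errors}
Let $X$ be random, with $\mathrm{vec}(X)$ invariant in law under orthogonal maps of $\R^N$ and of identity covariance. A standard Gaussian and the uniform law on a suitable ball are examples. Define
\[
\cE_k(W)^2=\inf_{\phi_2,\,h}\ \E_X\|W[X]-h(X)\|_F^2,
\]
where $h$ ranges over the maps \eqref{eq:kdl} with square integrable hidden units. The inner activation may thus be tailored to $W$. Restricting to $\phi_2(x)=x$ gives exactly $\epsilon_k(W)$, so $\cE_k(W)\le\epsilon_k(W)$. Our first result is a converse.

\begin{theorem}\label{thm:spectrum}
There is an absolute constant $C$ with the following property. Let $1\le k\le n^2$, and let $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_N)$ with $\sigma_1\ge\dots\ge\sigma_N\ge0$ arbitrary. Define $W$ by $\cR(W)=U\Sigma V^T$, where $U$ and $V$ are independent Haar orthogonal matrices. Then
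\begin{equation}\label{eq:sharp}
\E\,\cE_k(W)^2\ge(1-\delta)\,T_\Sigma\big((1+\delta)k\big),\qquad
\delta=C\Big(\frac{k}{n^2}\Big)^{1/4}\log\frac{en^2}{k},
\end{equation}
and also
\begin{equation}\label{eq:coarse}
\E\,\cE_k(W)^2\ge T_\Sigma(108k).
\end{equation}
\end{theorem}

The shift in rank can be removed when the spectrum has no abrupt drop just after $k$.

\begin{corollary}
In Theorem~\ref{thm:spectrum}, suppose that $2k\le N$ and $0<\sigma_{k+1}\le A\sigma_{2k}$. Then
\[
1-(1+A^2)\delta\le\E\,\frac{\cE_k(W)^2}{\epsilon_k(W)^2}\le1.
\]
In particular, if $\sigma_j=j^{-s}$ for a fixed $s\ge0$ and $k=o(n^2)$, then $\cE_k(W)/\epsilon_k(W)\to1$ in probability.
\end{corollary}

Indeed, $T_\Sigma(k)-T_\Sigma((1+\delta)k)\le\delta k\sigma_{k+1}^2$ and $T_\Sigma(k)\ge k\sigma_{2k}^2$. The last claim follows from Markov's inequality, because the ratio never exceeds one.

Theorem~\ref{thm:spectrum} is proved in Appendix~\ref{app:spectrum}. Since $\delta$ does not depend on $\Sigma$, the theorem applies even when the leading singular values are arbitrarily larger than the tail. It shows that for $k=o(n^2)$, an upper bound on $\cE_k(W)$ that uses only the Kronecker spectrum cannot improve on truncation beyond factors $1+o(1)$ in rank and error. This holds although the inner biases add half as many parameters again as the weights.

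\subsection{The rank needed for every dense layer}
Fix $\phi_1$ and $\phi_2$. Let $k_H$ be the least $k$ such that every FNN of depth $H$ with activation $\phi_1$ is, on every compact set, a uniform limit of rank-$k$ KDL-NNs of depth $H$. The truncation errors vanish for all $W$ only at $k=n^2$, so the approach of \cite{HKN} yields the rank $n^2$.

\begin{theorem}\label{thm:rank}
Let $n\ge3$. Let $\phi_1$ be continuous, nondecreasing, and strictly increasing on some interval. Let $\phi_2$ be continuous, nonconstant, and $C^1$ outside a finite set.
\begin{enumerate}
\item[(a)] If $\phi_2$ is affine, then $k_1=n^2$.
\item[(b)] If $\phi_2$ is piecewise affine but not affine, then
\[
\frac{n^2}{2}<k_1\le\frac{n^2}{2}+9n.
\]
For ReLU, $k_1\le n\lceil n/2\rceil+2n$. Both upper bounds are achieved with zero error on any given compact set.
\item[(c)] If $\phi_2$ is not piecewise affine, then
\[
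\frac{n^2}{3}+\frac{2n}{9}<\frac{n^3}{3n-2}\le k_1\le\frac{n^2}{3}+10n.
\]
\end{enumerate}
The lower bound in (c) holds for every continuous $\phi_2$.
\end{theorem}

Case (b) includes leaky ReLU, and case (c) includes tanh and the sigmoid. Thus tanh is optimal among all continuous inner activations, up to $O(n)$. In (c) the weights of our construction grow as the tolerance tends to zero.

A deep KDL-NN need not imitate its target one layer at a time, so a smaller rank might suffice for $H>1$. For the two activations used in the hidden layers of \cite{HKN}, the saving is at most $O(n)$.

\begin{theorem}\label{thm:deep}
Let $n\ge3$ and $H\ge1$. Then
\begin{align*}
\frac{n^2-1}{2}&\le k_H\le n\lceil n/2\rceil+2n&&\text{if }\phi_1=\phi_2=\mathrm{ReLU},\\
\frac{n^2-2}{3}&\le k_H\le\frac{n^2}{3}+10n&&\text{if }\phi_1=\phi_2=\tanh.
\end{align*}
\end{theorem}

The proofs are in Appendices~\ref{app:rank} and~\ref{app:deep}. The constants have a simple interpretation. Each inner bias selects a slope of $\phi_2$, which multiplies one entry of $XL^{(i)}$; we call this slope a \emph{gate}. With a single slope, the $2kN$ weights are redundant, because a rank-$k$ factorization has a $k^2$-dimensional symmetry. Two slopes remove almost all of this redundancy. An interval of slopes makes the $kN$ gates as useful as weights. The main work is to show that the resulting parameter counts are attained for every weight matrix.

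\subsection{Numerical Cost}
At the threshold in case (c), a KDL has $(1+O(1/n))n^4$ parameters, asymptotically the same number as the dense layer. Its arithmetic cost is much higher. Direct evaluation of \eqref{eq:kdl} uses $2kn^3$ multiplications, against $n^4$ for a dense layer. A KDL architecture that can approximate all dense layers is therefore more expensive by a factor of at least $2n/3$, for any inner activation. Direct evaluation saves multiplications only if $k<n/2$. In that range \eqref{eq:sharp} holds with $\delta=O(n^{-1/4}\log n)$.

\section{Examples}\label{sec:examples}
We give two examples that delimit Theorem~\ref{thm:spectrum}, and then evaluate our bounds. The examples use the identity $\cE_k(W)=\dist(\cR(W),\cG_k(\R))$ of Lemma~\ref{lem:project}, where $\cG_k$ is the set of gated sums defined in \eqref{eq:gated}.

\subsection{Transposition}
Each term of \eqref{eq:gated} has rank at most one in each of its $n$ block rows. Hence every matrix in $\cG_k(\R)$ has rank at most $nk$, and
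\[
\cE_k(W)\ge\epsilon_{nk}(W)\qquad\text{for every }W.
\]
Equality holds for $W[X]=X^T$, which has $\cR(W)=I_N$. For $i\le k\le n$, take $D^{(i)}=I_n$ and $\bs r^{(i)}_c=\bs l^{(i)}_b=\bs e_i$. These terms reproduce $nk$ diagonal entries of $I_N$, so
\[
\cE_k(W)^2=n^2-nk,\qquad\text{whereas}\qquad\epsilon_k(W)^2=n^2-k.
\]
The gates are $0$ and $1$, so ReLU suffices. The largest possible saving in rank is thus a factor of exactly $n$, and \eqref{eq:sharp} does not hold for all singular vectors.

\subsection{Ranks proportional to $n^2$}
Lemma~\ref{lem:stars} splits any $\cR(W)$ into $\lceil n/2\rceil+2$ matrices with disjoint supports, each in $\cG_n(\{0,1\})$. Keeping the $j$ largest gives
\[
\cE_{jn}(W)^2\le\Big(1-\frac{j}{\lceil n/2\rceil+2}\Big)\|W\|_F^2 .
\]
For $\Sigma=I_N$ and $k\sim cn^2$ with $0<c<1/2$, this yields $\cE_k(W)^2\le(1-2c+o(1))N$, while $T_\Sigma(k)\sim(1-c)N$. So \eqref{eq:sharp} with $\delta\to0$ cannot be extended to such ranks.

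\subsection{Layer sizes used in practice}
Table~\ref{tab} lists the bounds from Appendix~\ref{app:rank} for three hidden layer shapes used in \cite{HKN}. For tanh we report the smaller of the bounds from Lemmas~\ref{lem:stars} and~\ref{lem:onto}. The former applies because $0$ and $1$ are in the closure of the set of slopes of tanh.

\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
Shape & Identity & ReLU & tanh\\\midrule
$20\times20$ & 400 & 201--240 & 138--240\\
$28\times28$ & 784 & 393--448 & 268--448\\
$64\times64$ & 4096 & 2049--2176 & 1380--1920\\
\bottomrule
\end{tabular}
\caption{Proved ranges for $k_1$, by inner activation.}\label{tab}
\end{table}

\section{Conclusions}
For square layers, the inner activation of a KDL lowers the rank needed to approximate all dense layers by an asymptotic factor of two for ReLU and three for tanh, and no continuous activation does better than three. At ranks $o(n^2)$ and for random Kronecker singular vectors, it gives asymptotically no gain in mean square pre-activation error. Special weight matrices can gain as much as a factor of $n$ in rank.

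Our results concern the approximation of a given dense network. They do not conflict with the good test errors of low-rank KDL-NNs in \cite{HKN}, since a network trained on data need not imitate any dense network. We have not determined the best rate for $\delta$ in \eqref{eq:sharp}, the terms of order $n$ in Theorem~\ref{thm:rank}, or the thresholds under a bound on the weights.

\appendix

\section{Linearization of a Dual Layer}\label{app:linear}
Let $\bs r^{(i)}_c$ and $\bs l^{(i)}_b$ denote the columns of $R^{(i)}$ and $L^{(i)}$. The linear map $X\mapsto\sum_iR^{(i)}(D^{(i)}\odot(XL^{(i)}))$ has the rearrangement $Z$ with blocks
\begin{equation}\label{eq:gated}
Z_{cb}=\sum_{i=1}^kD^{(i)}_{cb}\,\bs r^{(i)}_c\bs l^{(i)T}_b .
\end{equation}
For $S\subseteq\R$, let $\cG_k(S)$ be the set of matrices \eqref{eq:gated} with all gates $D^{(i)}_{cb}$ in $S$. It is closed under multiplication by scalars, and $\cG_k(S)+\cG_{k'}(S)\subseteq\cG_{k+k'}(S)$. If $S$ has a nonzero element, then $\cG_k(S)$ contains all matrices of rank at most $k$. Distances are taken in the Frobenius norm.

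Lemma~\ref{lem:realize} passes from gated sums to dual layers. Lemmas~\ref{lem:project} and~\ref{lem:pieces} are used in the other direction.

\begin{lemma}\label{lem:realize}
Let $S$ be the set of derivatives of $\phi_2$ at points near which it is $C^1$, and suppose $\cR(W)\in\cG_k(S)$. Then for every $B$, the map $W[X]+B$ is a limit of maps \eqref{eq:kdl}, uniformly on compact sets. If $\phi_2$ is Lipschitz, the convergence also holds in mean square. If $\phi_2$ is piecewise affine, equality can be achieved on any compact set.
\end{lemma}
\begin{proof}
Choose $B^{(i)}$ with entries at such points and $\phi_2'(B^{(i)})=D^{(i)}$. Let $\tau\to0$ in
\[
h_\tau(X)=\sum_{i=1}^k\tau^{-1}R^{(i)}\Big(\phi_2\big(\tau XL^{(i)}+B^{(i)}\big)-\phi_2\big(B^{(i)}\big)\Big)+B .
\]
The difference quotients converge uniformly on compact sets. They are dominated by a multiple of $\|X\|_F$ if $\phi_2$ is Lipschitz. On a compact set they equal their limits for small $\tau$ if $\phi_2$ is piecewise affine.
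\end{proof}

\begin{lemma}\label{lem:project}
For every $W$, $\cE_k(W)=\dist(\cR(W),\cG_k(\R))$.
\end{lemma}
\begin{proof}
The entries of $X$ are orthonormal in $L^2$ and orthogonal to constants. Consider the orthogonal projection onto their span. The hidden unit with index $(i,c,b)$ is a function of $(XL^{(i)})_{cb}=\langle X,A\rangle$, where $A=\bs e_c\bs l_b^{(i)T}$. If $A'\perp A$, the reflection along $A'$ preserves this unit and the law of $X$, and negates $\langle X,A'\rangle$. So the unit is orthogonal to $\langle X,A'\rangle$, and its projection is $D^{(i)}_{cb}(XL^{(i)})_{cb}$ for some real $D^{(i)}_{cb}$.

The entrywise projection of $h$ is therefore a linear map with rearrangement $Z\in\cG_k(\R)$, and $\E_X\|W[X]-h(X)\|_F^2\ge\|\cR(W)-Z\|_F^2$. For the reverse inequality, apply Lemma~\ref{lem:realize} with $\phi_2=\sin$, noting that $\cG_k([-1,1])=\cG_k(\R)$ by rescaling.
\end{proof}

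\begin{lemma}\label{lem:pieces}
Suppose that continuous maps $F_\nu$ converge uniformly on a ball to an affine map $F$. Suppose that each $F_\nu$ agrees, at every point of the ball, with a member of a list of at most $Q$ affine maps, where $Q$ does not depend on $\nu$. Then one can choose $A_\nu$ from the $\nu$th list so that its linear part converges to that of $F$.
\end{lemma}
\begin{proof}
Choose $A_\nu$ to agree with $F_\nu$ on at least a fraction $1/Q$ of the volume of the ball. On that set, each coordinate of $A_\nu-F$ is bounded by the uniform error $\varepsilon_\nu$. If this coordinate has gradient $\bs a_\nu\ne0$, the set lies in a slab of width $2\varepsilon_\nu/\|\bs a_\nu\|$. The width is bounded below independently of $\nu$, so $\bs a_\nu\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:spectrum}}\label{app:spectrum}
On a few block columns, $\cG_k(\R)$ is a union of linear spaces indexed by comparatively few parameters. Lemma~\ref{lem:hermite} shows that such a union captures little more of a Gaussian vector than a single space of the same dimension does. Lemma~\ref{lem:haar} transfers this to Haar frames, and Lemma~\ref{lem:oneside} to arbitrary singular values. Lemma~\ref{lem:sketch} shows that a few block columns retain the tail of the spectrum. The proof of the theorem combines the last two.

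We twice use summation by parts in the following form. If $Y$ has $r$ columns, $\Lambda=\mathrm{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_r})$, and $\lambda_{r+1}=0$, then
\begin{equation}\label{eq:parts}
\|Y\Lambda\|_F^2=\sum_{j=1}^r(\lambda_j-\lambda_{j+1})\|Y_{:,1:j}\|_F^2 .
\end{equation}

Say that a subset of a Euclidean space has \emph{type} $(K,p)$ if it has the form
\[
\cV=\{A(\bs\theta)\bs z:\ \bs\theta\in\R^p,\ \bs z\in\R^K\},
\]
where the entries of the matrix $A(\bs\theta)$ are polynomials of degree at most two. Linear images of $\cV$ have the same type. The seminorm $\|\bs y\|_\cV=\sup\{\langle\bs y,\bs v\rangle:\bs v\in\cV,\ \|\bs v\|\le1\}$ satisfies
\begin{equation}\label{eq:pyth}
\dist(\bs y,\cV)^2=\|\bs y\|^2-\|\bs y\|_\cV^2,
\end{equation}
because $\cV$ is closed under multiplication by scalars.

\begin{lemma}\label{lem:hermite}
If $\cV$ has type $(K,p)$ and $\bs g$ is standard Gaussian, then
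\[
\E\|\bs g\|_\cV^2\le\omega(K,p):=\inf_{d\in\{1,2,\dots\}}\Big[4d+(K+d)\binom{p+2d}{p}^{1/d}\Big].
\]
\end{lemma}
\begin{proof}
Assume $\cV\ne\{0\}$ and fix $d$. The tensor $(A(\bs\theta)\bs z)^{\otimes d}$ is homogeneous of degree $d$ in $\bs z$ and has degree at most $2d$ in $\bs\theta$. Expanding it in monomials shows that the tensors $\bs v^{\otimes d}$, $\bs v\in\cV$, span a space of dimension
\[
\rho\le\binom{K+d-1}{d}\binom{p+2d}{p}.
\]
Let $\He_d$ be the monic Hermite polynomial for the standard Gaussian weight. For unit vectors $\bs v\in\cV$, put $\psi_{\bs v}(\bs g)=\He_d(\langle\bs g,\bs v\rangle)/\sqrt{d!}$. The standard identity $\E\,\psi_{\bs v}\psi_{\bs v'}=\langle\bs v,\bs v'\rangle^d$ says that these polynomials have the same Gram matrices as the tensors $\bs v^{\otimes d}$. Their span therefore has an orthonormal basis $u_1,\dots,u_\rho$. Each $\psi_{\bs v}$ has norm one, so Cauchy--Schwarz gives $\psi_{\bs v}^2\le\sum_iu_i^2$ pointwise. Hence
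\[
\E\sup_{\bs v}\He_d(\langle\bs g,\bs v\rangle)^2\le d!\,\rho\le(K+d)^d\binom{p+2d}{p}.
\]
The zeros $\xi_i$ of $\He_d$ are symmetric about $0$. They are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{d-1}$, so $\xi_i^2\le4d$. Consequently
\[
\He_d(x)^2=\prod_{i=1}^d(x^2-\xi_i^2)\ge(x^2-4d)_+^d .
\]
Thus $\E(\|\bs g\|_\cV^2-4d)_+^d\le(K+d)^d\binom{p+2d}{p}$, and Jensen's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:haar}
Let $Y$ be an $N\times j$ Haar frame and $G$ an $N\times j$ standard Gaussian matrix. For every seminorm $|\cdot|$,
\[
\E|Y|^2\le\frac1N\Big(1+\frac{2j}{N}\Big)\E|G|^2 .
\]
\end{lemma}
\begin{proof}
Write $G=YS$, where $S=(G^TG)^{1/2}$ is independent of $Y$. By orthogonal invariance $\E S=(\E s)I$, where $s$ is a uniformly chosen singular value of $G$. Jensen's inequality, conditionally on $Y$, gives $(\E s)^2\,\E|Y|^2\le\E|G|^2$. The first two Wishart moments are $\E s^2=N$ and $\E s^4=N(N+j+1)$. By H\"older's inequality,
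\[
(\E s)^2\ge\frac{(\E s^2)^3}{\E s^4}=\frac{N^2}{N+j+1}\ge\frac{N^2}{N+2j}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:oneside}
Let $\cV\subseteq\R^{N\times q}$ have type $(K,p)$, and let $\kappa\ge\omega(K,p)/N$. Let $B\in\R^{N\times q}$ be fixed, with squared singular values $\lambda_1\ge\lambda_2\ge\cdots$, and let $U$ be Haar orthogonal. Then
\[
\E\dist(UB,\cV)^2\ge\sum_{j=1}^N(\lambda_j-\lambda_{j+1})\Big(j-\kappa-\frac{2\kappa j}{N}\Big)_+ .
\]
\end{lemma}
\begin{proof}
Assume $B\neq0$, and let $B=P\Lambda Q^T$ be a reduced singular value decomposition with $\Lambda$ invertible. Then $Y=UP$ is a Haar frame. For $Z\in\cV$, \eqref{eq:parts} gives
\[
\|UB-Z\|_F^2\ge\|(Y-ZQ\Lambda^{-1})\Lambda\|_F^2
\ge\sum_j(\lambda_j-\lambda_{j+1})\dist(Y_{:,1:j},\cV_j)^2,
\]
where $\cV_j=\{(ZQ\Lambda^{-1})_{:,1:j}:Z\in\cV\}$. The set $\cV_j$ has type $(K,p)$ and does not depend on $U$. By \eqref{eq:pyth} and Lemmas~\ref{lem:hermite} and~\ref{lem:haar}, the expectation of the $j$th squared distance is at least $j-\kappa(1+2j/N)$. It is also nonnegative.
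\end{proof}

\begin{lemma}\label{lem:sketch}
Let $Y^T$ be an $N\times q$ Haar frame, and set $\sigma_{N+1}=0$. For $x\ge0$ and $0<\eta\le1$,
\[
\frac Nq\,\E\,T_{Y\Sigma}(x)\ge\sum_{j=1}^N(\sigma_j^2-\sigma_{j+1}^2)
\Big(j-x\Big(1+\frac{2q}{N}\Big)\Big(1+\eta+\frac{3j}{\eta q}\Big)\Big)_+ .
\]
\end{lemma}
\begin{proof}
We first claim that
\begin{equation}\label{eq:tails}
T_{Y\Sigma}(x)\ge\sum_j(\sigma_j^2-\sigma_{j+1}^2)\,T_{Y_{:,1:j}}(x).
\end{equation}
Discard the columns with $\sigma_j=0$. If $x$ is an integer and $Z$ has rank at most $x$, apply \eqref{eq:parts} to $Y\Sigma-Z=(Y-Z\Sigma^{-1})\Sigma$. Each $(Z\Sigma^{-1})_{:,1:j}$ has rank at most $x$, so the Eckart--Young theorem gives \eqref{eq:tails}. Both sides are affine between consecutive integers, so \eqref{eq:tails} holds for all $x\ge0$.

By \eqref{eq:tail}, $T_{Y_{:,1:j}}(x)\ge\|Y_{:,1:j}\|_F^2-x\|Y_{:,1:j}\|_2^2$. The first term has mean $qj/N$. The spectral norm of a $q\times j$ standard Gaussian matrix has mean at most $\sqrt q+\sqrt j$ \cite{DS}, and variance at most one by the Gaussian Poincar\'e inequality. Its second moment is thus at most
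\[
(\sqrt q+\sqrt j)^2+1\le(1+\eta)q+3j/\eta .
\]
Apply Lemma~\ref{lem:haar} to $Y^T$, with the spectral norm of the first $j$ rows as the seminorm. This gives
\[
\E\|Y_{:,1:j}\|_2^2\le\frac qN\Big(1+\frac{2q}N\Big)\Big(1+\eta+\frac{3j}{\eta q}\Big).
\]
Substituting in \eqref{eq:tails}, and using that each tail is nonnegative, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
Let $M=U\Sigma V^T$. For a set $J$ of $t$ block columns, put $q=tn$, and let $M_J$ and $\cV_J$ be the restrictions of $M$ and $\cG_k(\R)$ to these columns. In \eqref{eq:gated}, let $\bs z$ collect the entries of the $\bs r^{(i)}_c$, and let $\bs\theta$ collect the entries of the $\bs l^{(i)}_b$ and the gates $D^{(i)}_{cb}$ with $b\in J$. This shows that $\cV_J$ has type $(K,p)$ with
\[
K=kN,\qquad p=2kq .
\]

First take $t=n$, so that $p=2K$. The choice $d=K$ gives $\omega(K,p)\le4K+2K\binom{4K}{2K}^{1/K}\le36K$. Lemmas~\ref{lem:project} and~\ref{lem:oneside}, with $B=\Sigma V^T$ and $\kappa=36k$, now give \eqref{eq:coarse}, since $j\le N$.

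For \eqref{eq:sharp}, put $\eta=(k/N)^{1/4}$ and $\gamma=\eta\log(e/\eta)$. We may assume that $\eta$ is below a small absolute constant, since otherwise $\delta\ge1$ for large $C$. Take $t=\lceil\sqrt k\,\rceil\le n$. Then
\[
q/N\le2\eta^2,\qquad k/q\le\eta^2 .
\]
Since $\eta K\ge1$, the integer $d=\lceil\eta K\rceil$ satisfies $d\le2\eta K$ and $p/d\le4\eta$. The function $y\mapsto y\log(e(1+2/y))$ is increasing, so
\[
\frac1d\log\binom{p+2d}{p}\le\frac pd\log\Big(e\Big(1+\frac{2d}{p}\Big)\Big)=O(\gamma).
\]
We may therefore take $\kappa=(1+C_1\gamma)k$ with $C_1$ absolute. Put $a=1-2\kappa/N$ and $x=\kappa/a$. Then $a=1-O(\eta^4)$ and $x=(1+O(\gamma))k\le2k$.

We have $M_J=U(Y\Sigma)^T$, where $Y$ consists of $q$ rows of $V$. Lemma~\ref{lem:oneside}, applied conditionally on $V$, gives $\E\dist(M_J,\cV_J)^2\ge a\,\E\,T_{Y\Sigma}(x)$. Since $3x/(\eta q)\le6\eta$, Lemma~\ref{lem:sketch} gives, with $C_2$ absolute and $C$ large enough,
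\begin{align*}
\frac Nq\,\E\dist(M_J,\cV_J)^2
&\ge a\sum_j(\sigma_j^2-\sigma_{j+1}^2)\big((1-C_2\eta)j-(1+C_2\eta)x\big)_+\\
&=a(1-C_2\eta)\,T_\Sigma\Big(\frac{1+C_2\eta}{1-C_2\eta}\,x\Big)
\ \ge\ (1-\delta)\,T_\Sigma\big((1+\delta)k\big).
\end{align*}
Finally, for every $Z$, the quantity $\|M-Z\|_F^2$ is the average of $(N/q)\|M_J-Z_J\|_F^2$ over all $J$ of size $t$. Hence $\dist(M,\cG_k(\R))^2$ is at least the average of $(N/q)\dist(M_J,\cV_J)^2$. Lemma~\ref{lem:project} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}
The upper bounds rest on two lemmas. Lemma~\ref{lem:stars} is an explicit decomposition with gates $0$ and $1$. Lemma~\ref{lem:onto} treats any two gate values, and any interval of gate values. The lower bounds are dimension counts.

Let $w=\lceil n/2\rceil$. In both lemmas we use a $2w\times2w$ array of $n\times n$ blocks. For odd $n$ this means adding one block row and one block column, which are deleted afterwards. Label block rows by $c=(f,\alpha)$ and block columns by $b=(g,\beta)$, with $f,g\in[w]$ and $\alpha,\beta\in\{0,1\}$. Call the position $(c,b)$ \emph{central} if $f=g$. We view positions as edges of the complete bipartite graph on block rows and block columns. The central positions form two matchings.

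\begin{lemma}\label{lem:stars}
Suppose that $M$ is supported on a star forest, that is, on a vertex-disjoint union of stars. Then $M\in\cG_n(\{0,1\})$, and $M\in\cG_{2n}(S)$ whenever $S$ has at least two elements. The set of all positions is a disjoint union of $w+2$ star forests, so every matrix lies in $\cG_{n(w+2)}(\{0,1\})$.
\end{lemma}
\begin{proof}
For a star centered at a block row $c$, put $R_c=I_n$, and put $L_b=M_{cb}^T$ at its leaves. For a star centered at a block column $b$, put $L_b=I_n$, and put $R_c=M_{cb}$ at its leaves. Use zero at all other vertices. If $\chi$ is the indicator of the forest, then $M_{cb}=\chi_{cb}R_cL_b^T$, which is a sum of $n$ gated terms. For distinct $s_0,s_1\in S$, the identity
\[
\chi=\frac{(s_0+(s_1-s_0)\chi)-s_0}{s_1-s_0}
\]
writes $\chi$ as a linear combination of two arrays with values in $S$. This gives $2n$ terms.

Assign a noncentral position $((f,\alpha),(g,\beta))$ to forest $f$ if $\alpha=\beta$, and to forest $g$ otherwise. In forest $t$, the row $(t,\alpha)$ is joined to the columns $(g,\alpha)$ with $g\ne t$. The column $(t,\beta)$ is joined to the rows $(f,1-\beta)$ with $f\ne t$. These four stars are vertex-disjoint. The two central matchings are the remaining forests.
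\end{proof}

\begin{lemma}\label{lem:onto}
Let $n\ge3$. Every matrix lies in $\cG_{wm+8n}(S)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $S$ has at least two elements and $m=n$;
\item[(ii)] $S$ contains a nonempty open interval and $m=\lceil n^2/(n+w-2)\rceil$.
\end{enumerate}
\end{lemma}
\begin{proof}
In both cases $m\le n$. Arrange $wm$ gated terms in $w$ groups of $m$, so that
\[
Z_{cb}=\sum_{t=1}^wR^t_cD^t_{cb}(L^t_b)^T,
\]
where $R^t_c,L^t_b\in\R^{n\times m}$ and $D^t_{cb}$ is a diagonal matrix of gates. Let $\Phi$ be the polynomial map from these parameters to the noncentral blocks of $Z$.

\emph{A base point with a low-rank value.} Let $\Pi$ consist of the first $m$ columns of $I_n$. Given matrices $P_t,Q_t\in\R^{n\times m}$ and scalars $u,x_{\alpha\beta},y_{\alpha\beta}$, set, for $c=(f,\alpha)$ and $b=(g,\beta)$,
\[
R^t_c=\begin{cases}\Pi&t=f,\\P_t&t\ne f,\end{cases}\qquad
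L^t_b=\begin{cases}\Pi&t=g,\\Q_t&t\ne g,\end{cases}\qquad
D^t_{cb}=\begin{cases}x_{\alpha\beta}I_m&t=f\ne g,\\y_{\alpha\beta}I_m&t=g\ne f,\\uI_m&\text{otherwise.}\end{cases}
\]
At this base point the noncentral blocks of $Z$ are
\begin{equation}\label{eq:base}
\Big[u\sum_{t=1}^wP_tQ_t^T+(x_{\alpha\beta}\Pi-uP_f)Q_f^T\Big]+\Big[P_g(y_{\alpha\beta}\Pi-uQ_g)^T\Big].
\end{equation}
Define $Z_0$ by \eqref{eq:base} at all positions, including the central ones. The first bracket depends only on $(c,\beta)$, so it defines a matrix with at most $2n$ distinct columns. The second depends only on $(\alpha,b)$, so it defines a matrix with at most $2n$ distinct rows. Thus $Z_0$ has rank at most $4n$, and $Z_0\in\cG_{4n}(S)$.

\emph{Reduction to the differential.} Suppose that the base gates lie in $S$, and that the differential of $\Phi$ at the base point is surjective. In case (i) we require this with the gates held fixed. In case (ii) we let the gates vary and require the base gates to be interior to $S$.

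Let $M$ be any matrix. By the submersion theorem, for small $\tau>0$ some $Z\in\cG_{wm}(S)$ agrees with $Z_0+\tau M$ at all noncentral positions. Then $M-(Z-Z_0)/\tau$ is supported on the two central matchings, and so lies in $\cG_{4n}(S)$ by Lemma~\ref{lem:stars}. Hence $M\in\cG_{wm+8n}(S)$. It remains to find such a base point.

\emph{The differential.} For an ordered pair $f\ne g$, consider variations $\dot L_\beta$ of $L^f_{(g,\beta)}$ and $\dot R_\alpha$ of $R^g_{(f,\alpha)}$. Consider also variations $\dot D^t_{\alpha\beta}$, for $t\notin\{f,g\}$, of the gates at the four positions $((f,\alpha),(g,\beta))$. Different ordered pairs use disjoint sets of variables. The four blocks change to first order by
\begin{equation}\label{eq:diff}
x_{\alpha\beta}\Pi\dot L_\beta^T+y_{\alpha\beta}\dot R_\alpha\Pi^T+\sum_{t\notin\{f,g\}}P_t\dot D^t_{\alpha\beta}Q_t^T .
\end{equation}
Every other noncentral block changes by $uP_f\dot L_\beta^T$, by $u\dot R_\alpha Q_g^T$, or not at all. Therefore, if $u=0$ or all $P_t=Q_t=0$, the differential is surjective as soon as \eqref{eq:diff} is surjective onto its four blocks for every pair.

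\emph{Case (i).} Choose distinct $s_0,s_1\in S$ with $s_1\ne0$. Take $P_t=Q_t=0$ and $x_{00}=s_0$, and let all other scalars equal $s_1$. Since $\Pi=I_n$, \eqref{eq:diff} acts on each entry as the map
\[
(l_0,l_1,r_0,r_1)\mapsto(x_{\alpha\beta}l_\beta+s_1r_\alpha)_{\alpha,\beta}
\]
from $\R^4$ to $\R^4$. In its kernel, the three equations with $(\alpha,\beta)\ne(0,0)$ give $l_0=l_1=-r_0=-r_1$. The last equation then gives $(s_0-s_1)l_0=0$. So the map is invertible.

\emph{Case (ii).} Take $x_{\alpha\beta}=u+v\mathbf 1_{\alpha=\beta}$ and $y_{\alpha\beta}=u+v\mathbf 1_{\alpha\ne\beta}$. First let $(u,v)=(0,1)$, ignoring the constraint that gates lie in $S$. The four blocks in \eqref{eq:diff} then involve disjoint variables.

If $\alpha=\beta$, the term $\Pi\dot L_\beta^T$ supplies arbitrary values in the first $m$ rows. The last sum is an arbitrary linear combination of $(w-2)m$ rank-one matrices, each formed from a column of $P_t$ and the matching column of $Q_t$. Our choice of $m$ ensures that
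\[
(w-2)m\ge n(n-m).
\]
So the $P_t,Q_t$ can be chosen to make these rank-one matrices include all matrix units in the last $n-m$ rows, and the map onto this block is then surjective. If $\alpha\ne\beta$, the same argument applies with columns in place of rows.

For each block, surjectivity thus holds outside the zero set of a nonzero polynomial in $(P_t,Q_t)_t$. There are finitely many blocks, so one choice of $(P_t,Q_t)_t$ works for all of them. Fix this choice. Some maximal minor of the differential of $\Phi$ is now a polynomial in $(u,v)$ that is nonzero at $(0,1)$. It cannot vanish on the nonempty open set where $u$ and $u+v$ are both interior to $S$. This gives the required base point.
\end{proof}

For the lower bounds we use the following facts \cite[Chapter~4]{vdD}. In an o-minimal structure on the real field, the image of a definable set of dimension $p$ under a definable map has dimension at most $p$. Finite unions and closures do not increase dimension. These facts apply to polynomial maps and, by \cite{Wilkie}, to maps built from arithmetic operations and $\exp$.

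\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Let $S$ be the set of slopes in Lemma~\ref{lem:realize}. In case (a) it is one nonzero number. In case (b) it is finite with at least two elements, and equals $\{0,1\}$ for ReLU. In case (c) it contains an interval, because $\phi_2'$ is continuous and nonconstant on some interval.

The upper bounds follow from Lemma~\ref{lem:realize} and the continuity of $\phi_1$. In case (a) we use that every matrix has rank at most $N$. In case (b) we use Lemma~\ref{lem:stars}, or Lemma~\ref{lem:onto}(i) with $wn+8n\le n^2/2+9n$. In case (c) we use Lemma~\ref{lem:onto}(ii). Since $w\le(n+1)/2$ and $n\ge3$,
\[
wm\le\frac{n^2w}{n+w-2}+w\le\frac{n^2(n+1)}{3(n-1)}+n\le\frac{n^2}{3}+2n .
\]

For the lower bounds, suppose that rank $k$ suffices, and let $W$ be arbitrary. Let $\phi_1$ be strictly increasing on $[z_0-2\rho,z_0+2\rho]$, and let all entries of $B$ equal $z_0$. Choose a ball $\Omega$ about $0$ on which all entries of $W[X]$ are at most $\rho$ in absolute value. By assumption there are maps $h_\nu$ of the form \eqref{eq:kdl} with $\phi_1(h_\nu)\to\phi_1(W[X]+B)$ uniformly on $\Omega$. For each $\tau>0$, monotonicity and compactness give a positive lower bound on $|\phi_1(z)-\phi_1(y)|$ over $|y-z_0|\le\rho$ and $|z-y|\ge\tau$. Hence $h_\nu\to W[X]+B$ uniformly on $\Omega$.

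Apply Lemma~\ref{lem:project} to the uniform law on $\Omega$, after rescaling $X$. It shows that $\cR(W)$ lies in the closure of $\cG_k(\R)$, for any continuous $\phi_2$. As $W$ was arbitrary, this closure has dimension $n^4$. In \eqref{eq:gated} all $\bs r^{(i)}_c$ and $\bs l^{(i)}_b$ can be taken to be unit vectors, by absorbing their lengths into the gates. Thus $n^4\le k(n^2+2n(n-1))$, which is the lower bound in (c).

In cases (a) and (b), choose an affine piece of $\phi_2$ for each hidden unit. Each such choice turns $h_\nu$ into an affine map whose linear part has rearrangement in $\cG_k(S)$, and the number of choices does not depend on $\nu$. By Lemma~\ref{lem:pieces}, $\cR(W)$ lies in the closure of $\cG_k(S)$. In case (a) this closure consists of the matrices of rank at most $k$, so $k\ge N$. In case (b) there are finitely many choices of gates, and we can normalize $\|R^{(i)}\|_F=1$. Hence $N^2\le k(2N-1)$, and $k>N/2$.
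\end{proof}

\section{Proof of Theorem~\ref{thm:deep}}\label{app:deep}
For each activation we exhibit $HN(N-1)$ numbers, determined by the input-to-output map of a network, that fill an open set as the FNN varies. We then count the parameters with which a KDL-NN can influence them. We work with vectorized states. The FNN $F_E$ has weights $I+E^{(1)},\dots,I+E^{(H)}$, where each $E^{(\ell)}$ has zero diagonal. Thus $E$ has $HN(N-1)$ free entries.

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
The upper bounds follow by applying Theorem~\ref{thm:rank} to each layer, since locally uniform convergence of continuous maps is preserved under composition.

\emph{Lower bound for ReLU.} Let all biases of $F_E$ equal $-1$. For $j\in[N]$ and $\ell\in[H]$, let $\bs x^{(j,\ell)}$ have $j$th coordinate $\ell-\frac12$ and all other coordinates $H+1$. At this input and $E=0$, no pre-activation is zero. Node $j$ is active exactly in the layers $t<\ell$, and all other nodes are active in every layer. For small $E$, the map $F_E$ is therefore affine on a ball about $\bs x^{(j,\ell)}$, with linear part
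\[
\Delta_H(I+E^{(H)})\cdots\Delta_1(I+E^{(1)}),\qquad
\Delta_t=\begin{cases}I&t<\ell,\\I-\bs e_j\bs e_j^T&t\ge\ell.\end{cases}
\]
For $i\ne j$, the $(i,j)$ entry of this matrix is
\[
\Psi_{ij\ell}(E)=\sum_{t\le\ell}E^{(t)}_{ij}+O(\|E\|^2).
\]
The differential of $\Psi$ at $0$ is invertible, so the values of $\Psi$ for small $E$ contain an open subset of $\R^{HN(N-1)}$.

In a KDL-NN, declaring each inner and outer ReLU active or inactive gives an affine map. Its linear part is a polynomial in the $2kNH$ entries of the matrices $R^{(i)}$ and $L^{(i)}$, and does not involve the biases. Suppose that $F_E$ is a uniform limit of rank-$k$ KDL-NNs on the union of the balls. Apply Lemma~\ref{lem:pieces} on each ball. It shows that $\Psi(E)$ lies in the closure of a finite union of polynomial images of $\R^{2kNH}$, one for each assignment of activation patterns to the balls. This union does not depend on $E$. Hence $2kNH\ge HN(N-1)$, so $k\ge(N-1)/2$.

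\emph{Lower bound for tanh.} Let all biases of $F_E$ be zero. Let $\psi_t$ be the $t$-fold iterate of tanh, with $\psi_0(s)=s$. At $E=0$ and input $s\bs e_j$, the input to layer $\ell$ is $\psi_{\ell-1}(s)\bs e_j$. Since $\tanh'(0)=1$, for $i\ne j$ we obtain
\[
F_E(s\bs e_j)_i=\sum_{\ell=1}^HE^{(\ell)}_{ij}\,\psi_{\ell-1}(s)+O(\|E\|^2).
\]
The functions $\psi_0,\dots,\psi_{H-1}$ are linearly independent. Indeed, suppose $\sum_{t\ge t_0}a_t\psi_t=0$ with $a_{t_0}\ne0$. Then $\sum_{t\ge t_0}a_t\psi_{t-t_0}$ vanishes on the range of $\psi_{t_0}$, and hence on $\R$ by analyticity. This is impossible, because only its first term is unbounded.

Choose $s_1,\dots,s_H$ so that the matrix $(\psi_{\ell-1}(s_\nu))_{\ell,\nu}$ is invertible. The map
\[
E\mapsto\big(F_E(s_\nu\bs e_j)_i\big)_{i\ne j,\ \nu\in[H]}
\]
has an invertible differential at $0$, so its image contains an open subset of $\R^{HN(N-1)}$. For a rank-$k$ KDL-NN, the same list of outputs is a function of $H(3k+1)N$ parameters, built from arithmetic operations and $\exp$. The closure of its image has dimension at most $H(3k+1)N$. If rank $k$ suffices, this closure contains the open set. Hence $3k+1\ge N-1$, so $k\ge(N-2)/3$.
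\end{proof}

\end{document}
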